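# The limits of Moreau envelope based acceleration for compositions of many proximity operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Peng minimize the sum of a Lipschitz convex function and a closed convex function at the rate $\mathcal O(\log N/N)$, by adding momentum to the composition of the two proximity operators and varying their common parameter. We show that this acceleration does not extend to long compositions. Suppose that there are $m$ Lipschitz terms, each with constant $L/m$, that the operators are composed in a fixed order, and that a solution lies within distance $R$ of the starting point. If $m\ge 24\log_2^2N$, every deterministic method that evaluates the composition $N$ times, at arbitrary points and with arbitrary parameters, has worst-case error $\Omega(LR/(\sqrt N\log N))$ in dimension $6N$. Averaging the same operators gives $\mathcal O(LR/N)$. For each large fixed $m$ and all large $N$, the error is at least $2^{\Omega(m)}LR/N$. We also give a method that uses only the composition and has error $\mathcal O(LR/\sqrt{N\log N})$ for every $m$. The first lower bound is therefore tight up to a factor of order $\sqrt{\log N}$.

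*Keywords:* Moreau envelope, Incremental proximal methods, Oracle complexity.

## 1. Introduction

**1.1. Background.** Yu and Peng [1] write several sparse recovery models as the minimization of $h+g$, where $h$ is convex and Lipschitz and $g$ is, for example, the indicator function of a constraint set. Smoothing $h$ by its Moreau envelope leads them to the iteration

$$x_{k+1}=\operatorname{prox}_{\beta_kg}\big(\operatorname{prox}_{\beta_kh}(y_k)\big),\qquad y_{k+1}=x_{k+1}+\tfrac{k-1}{k+1}(x_{k+1}-x_k),\qquad \beta_k=\tfrac1k. \tag{1}$$

Their Theorem 3.1 gives the rate $\mathcal O(\log k/k)$. A notable feature of (1) is that it uses only the composed map, and never the intermediate point.

Two terms are often not enough. Iteration (1) is not applied to the Dantzig selector in [1], because the required projection has no closed form. However, the constraint set is an intersection of slabs, and the distance to each slab has an explicit proximity operator. Overlapping group penalties have a similar structure. This leads to the model

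$$\text{minimize}\quad H(x)=h_1(x)+\dots+h_m(x)+g(x), \tag{2}$$

where each $h_i$ is convex and $(L/m)$-Lipschitz. The composed map in (1) becomes the *sweep*

$$T_\beta=\operatorname{prox}_{\beta g}\circ\operatorname{prox}_{\beta h_m}\circ\dots\circ\operatorname{prox}_{\beta h_1}. \tag{3}$$

We ask whether some choice of momentum and smoothing parameters, or any other deterministic use of $T_\beta$, extends the rate of [1] to model (2).

**1.2. Related first-order methods.** Let $R$ bound the initial distance to a solution. Variable smoothing with rate $\mathcal O(\log N/N)$ goes back to Boţ and Hendrich [2]. Tran-Dinh [3] removed the logarithm for the two-term step in (1); see also [4].

The rate $\mathcal O(LR/N)$ persists for every $m$ if the operators are *averaged*, in the spirit of [5]. Indeed,

$$y\mapsto\operatorname{prox}_{\beta g}\Big(\frac1m\sum_{i=1}^m\operatorname{prox}_{m\beta h_i}(y)\Big)$$

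is the two-term step in a product space, where the Lipschitz constant is $L/\sqrt m$ and the initial distance is at most $\sqrt mR$.

Iterating the sweep gives the incremental proximal method of Passty [6] and Bertsekas [7]. For $g=0$, its known rate is $\mathcal O(LR/\sqrt N)$ after $N$ sweeps; the last iterate is treated in [8]. Baillon, Combettes and Cominetti [9] showed that the cycles of three or more projections have no variational characterization. This suggests that the proof in [1] does not extend, but it gives no complexity bound.

The best general lower bound that we know for this setting is $\Omega(LR/N)$, due to Woodworth and Srebro [10]. It allows separate calls to each operator, so it does not distinguish composition from averaging.

**1.3. Our contributions.** Let $\mathcal E_m(N)$ be the smallest worst-case error of a deterministic method that evaluates (3) $N$ times, in unrestricted dimension (Definition 2.1). We prove the following.

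1. For $N\ge2$ and $m\ge24\log_2^2N$,
$$\frac{LR}{1200\sqrt N\,\log_2N}\ \le\ \mathcal E_m(N)\ \le\ \frac{10LR}{\sqrt{N\ln N}}.$$
2. For each large fixed $m$ and all large $N$, $\mathcal E_m(N)\ge2^{\Omega(m)}LR/N$.
3. The upper bound holds for every $m$. Thus the classical rate $N^{-1/2}$ can be improved uniformly in $m$, but only by a logarithmic factor.

The difficulty in the lower bound is that the method controls $\beta$. The proximity operator of a Lipschitz term moves a point by at most $\beta L/m$, so it can imitate a projection only very near the set. In our example, a sweep performs a binary search for the first undiscovered coordinate and erases the traces of the search. A switch turns the search off whenever the Lipschitz bounds would prevent this erasure.

Several tools are borrowed. The reduction to discovering one coordinate per query is standard [11, 12]. Turning a vector by many nearby projections is used in [13, 14], and comparison networks are classical [15]. The upper bound combines subgradient inequalities through a diagonally dominant matrix, as in [16]. It exploits the logarithmic gap between the Hilbert matrix and its triangular part [17].

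**1.4. Organization.** Section 2 contains definitions and standard facts. Section 3 proves the lower bounds, and Section 4 proves the upper bound. Section 5 states what remains open.

## 2. Preliminaries

All spaces are Euclidean. We write $t_+=\max\{t,0\}$, and we denote the indicator function of a closed convex set $C$ by $\delta_C$ and the projection onto it by $\mathcal P_C$. For a proper closed convex function $f$, the point $p=\operatorname{prox}_{\beta f}(y)$ is characterized by $y-p\in\beta\,\partial f(p)$.

**Definition 2.1.** Fix $L,R>0$. Problem (2) is *admissible* if each $h_i$ is convex and $(L/m)$-Lipschitz, $g$ is proper, closed and convex, and $H$ has a minimizer of norm at most $R$.

A *sweep method* chooses, for $t=1,\dots,N$, a point $y_t$ and a parameter $\beta_t>0$. It receives $T_{\beta_t}(y_t)$ and the values $h_1(y_t),\dots,h_m(y_t),g(y_t)$. It then outputs a point $\bar x$. Every choice is an arbitrary deterministic function of the earlier replies.

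We let $\mathcal E_m(N)$ be the infimum, over sweep methods, of the supremum of $H(\bar x)-\min H$ over admissible problems of all dimensions.

We use two standard facts [18].

**(P1)** The proximity operator of $\tau\operatorname{dist}(\cdot,C)$ moves $y$ towards $\mathcal P_C(y)$ by the length $\min\{\tau,\operatorname{dist}(y,C)\}$. Composing such operators for the same set adds the parameters $\tau$.

**(P2)** If $U^*U=I$, then $\operatorname{prox}_{\beta f\circ U^*}(y)=y+U\big(\operatorname{prox}_{\beta f}(U^*y)-U^*y\big)$.

**Proposition 2.2.** Let $Q$ be a closed convex cone other than the whole space, with polar cone $Q^\circ$. Put
$$\sigma_Q(x)=\max\{\langle v,x\rangle:v\in Q^\circ,\ \|v\|=1\}.$$
Then $\sigma_Q$ is convex and $1$-Lipschitz, and $(\sigma_Q)_+=\operatorname{dist}(\cdot,Q)$. If $Q$ contains the closed ball of radius $\rho$ about $x$, then $\sigma_Q(x)\le-\rho$.

*Proof:* The function is a maximum of linear forms of norm one. Moreau's decomposition gives $\operatorname{dist}(x,Q)=\max\{\langle v,x\rangle:v\in Q^\circ,\|v\|\le1\}$. The last claim follows from $\langle v,x+\rho v\rangle\le0$. ♯

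**Theorem 2.3** (Hilbert's inequality; see [19]). A finite matrix with zero diagonal and off-diagonal entries $1/(t-s)$ has operator norm at most $\pi$.

## 3. A lower bound for all sweep methods

### 3.1. The hard problem

Fix integers $d\ge1$, $m\ge12d$ and $N\ge2^d$. Set

$$k=\Big\lfloor\frac m{4d}\Big\rfloor,\quad q=dk,\quad b=\Big\lceil\frac N{2^d}\Big\rceil,\quad n=b2^d+1,\quad c=\cos^{k/2}\frac\pi k,\quad c_0=\frac1{2\sqrt b}.$$

Then $k\ge3$, $k\ge3m/(16d)$, $0<c<1$ and $N<n\le2N$.

We work with points $z=(x,\xi)\in\mathbb R^n\times\mathbb R^n$. The unit vectors of the two factors are $e_l$ and $\varepsilon_l$, and $x'=(x_1,\dots,x_{n-1})$. Let $V_t=\operatorname{span}\{e_1,\dots,e_t\}$, with $V_0=\{0\}$.

The indices $r_a=a2^d$, $1\le a\le b$, are called *roots*. For $1\le j\le d$, let $I_j$ be the set of odd multiples of $2^{d-j}$ in $\{1,\dots,n-1\}$. For $l\in I_j$ put $l^+=l+2^{d-j}$. The pairs $\{l,l^+\}$, $l\in I_j$, partition the multiples of $2^{d-j}$ in $\{1,\dots,n-1\}$. From any index below $n$, at most $d$ steps $l\mapsto l^+$ lead to a root.

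Define the cones

$$K=\{x:\ x_n\le c_0x_{r_a}\text{ for all }a,\quad x_{l^+}\le cx_l\text{ for all }l\in I_1\cup\dots\cup I_d\},$$

$$K'=\{x':(x',0)\in K\}.$$

The problem has three ingredients.

*The switch* is the convex function
$$f(z)=\max\{\xi_n-x_n,\ \ 2\xi_n+2d\,\sigma_{K'}(x')\}. \tag{4}$$

*The root selector* is the cone $C_0=\{z:\langle w_a,z\rangle\le0,\ 1\le a\le b\}$, where
$$w_a=e_n+c_0\Big(-e_{r_a}+\varepsilon_{r_a}+2\sum_{a'<a}\varepsilon_{r_{a'}}\Big).$$
These vectors satisfy
$$\langle w_a,w_{a'}\rangle=1+\frac{4\min\{a,a'\}-2}{4b}\in[1,2]. \tag{5}$$

*The comparison layers* consist of the cones
$$C_{j,i}=\{z:\langle w_{l,i},z\rangle\le0\text{ for all }l\in I_j\},\qquad1\le j\le d,\quad 1\le i\le k-1,$$
where
$$v_l=\frac{e_{l^+}-ce_l}{\sqrt{1+c^2}},\qquad w_{l,i}=\sin\frac{i\pi}k\,v_l-\cos\frac{i\pi}k\,\varepsilon_l .$$

The terms $h_1,\dots,h_m$ are, in this order:

- **(A)** $q$ copies of $f/q$;
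- **(B)** $q$ copies of $\operatorname{dist}(\cdot,C_0)/q$;
- **(C)** the layers $j=1,\dots,d$, where layer $j$ consists of $\sin(\pi/k)\operatorname{dist}(\cdot,C_{j,i})$ for $i=1,\dots,k-1$;
- **(D)** $q$ copies of $x_n/(2q)$, followed by zero functions.

There are $3q+d(k-1)\le m$ nonzero terms. Since $f$ is $2\sqrt2\,d$-Lipschitz, every term has Lipschitz constant at most
$$\pi/k\le17d/m. \tag{6}$$
Finally, $g=\delta_C$ with $C=\{(x,0):x\ge0,\ \|x\|\le R\}$.

Group (A) may place a positive amount on coordinate $n$. Groups (B) and (C) carry it towards the first undiscovered coordinate. Group (D) and $g$ erase what is left on later coordinates.

### 3.2. One sweep reveals at most one coordinate

Throughout this subsection, $\beta>0$ and $0\le t\le n-2$ are arbitrary. The sweep starts at an arbitrary point of $V_t$. For $0\le j\le d$, let $l_j$ be the least multiple of $2^{d-j}$ that exceeds $t$. Thus $l_0$ is a root and $l_d=t+1$.

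**Lemma 3.1.** After group (A), $x_l=0$ for $t<l<n$, $\xi_l=0$ for $l<n$, and $0\le x_n\le\beta$. If $x_n>0$, then $\operatorname{dist}(x,K)\le\beta$.

*Proof:* Vectors in $K'$ are nonnegative, by downward induction on the index. Since $l^+>l$, setting all coordinates beyond $t$ to zero therefore maps $K'$ into itself. By uniqueness of the projection, $\mathcal P_{K'}$ maps vectors supported in $\{1,\dots,t\}$ to vectors supported there.

Let $(x^i,\xi^i)$ be the point after $i$ steps, and put $\tau=\beta/q$. The optimality condition gives $\mu_i\in[0,1]$ and $\nu_i\in\partial\sigma_{K'}((x^i)')$ such that

$$x_n^i=x_n^{i-1}+\tau\mu_i,\qquad \xi_n^i=\xi_n^{i-1}-\tau(2-\mu_i),\qquad (x^i)'=(x^{i-1})'-2d\tau(1-\mu_i)\nu_i .$$

The other coordinates of $\xi$ do not change. Here $\mu_i>0$ only if the first branch of (4) is maximal at step $i$, and $\mu_i<1$ only if the second is.

Put $\tau_i=\tau\sum_{s\le i}(1-\mu_s)$. The second branch minus the first equals $2d\,\sigma_{K'}((x^i)')-2\tau_i$.

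If $\mu_i=1$, then $x'$ does not move. If $\mu_i<1$, then $d\,\sigma_{K'}((x^i)')\ge\tau_i>0$. In that case $\nu_i$ is the gradient of the distance to $K'$ at a point outside $K'$. Hence $(x^i)'$ lies on the segment from $(x^{i-1})'$ to $\mathcal P_{K'}((x^{i-1})')$. In both cases the support stays in $\{1,\dots,t\}$, and the distance to $K'$ does not increase.

We have $x_n^q=\beta-\tau_q\in[0,\beta]$. If $x_n^q>0$, then $\mu_i>0$ for some $i$, and
$$\operatorname{dist}((x^q)',K')\le\operatorname{dist}((x^i)',K')\le\tau_i/d\le\tau_q .$$
Since $K'\times\{0\}\subset K$, it follows that $\operatorname{dist}(x^q,K)\le\tau_q+x_n^q=\beta$. ♯

**Lemma 3.2.** After group (B), $x_n\le\beta/2$ and $\xi_l=0$ for $l\in I_1\cup\dots\cup I_d$. Moreover, at least one of the following holds:

(a) $x_l=0$ for $t<l<n$;

(b) $\operatorname{dist}(x,K)\le\beta$, and $x_l=0$ for $t<l<n$, $l\ne l_0$.

*Proof:* Let $z=(x,\xi)$ be the point entering the group, and write $l_0=r_{a_0}$. By Lemma 3.1, $\langle w_a,z\rangle=x_n$ for all $a\ge a_0$. By (P1), the group moves $z$ towards $\mathcal P_{C_0}(z)$ by the length $\min\{\beta,\operatorname{dist}(z,C_0)\}$. The displacement is a combination of the $w_a$, which proves the claim about $\xi$.

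Suppose that $x_n=0$. Projecting onto the constraints with $a<a_0$ gives
$$p=z-\sum_{a<a_0}\theta_aw_a,\qquad \theta_a\ge0.$$
By (5), $p$ satisfies the remaining constraints, so $p=\mathcal P_{C_0}(z)$. Every point of the segment $[z,p]$ satisfies (a) and has a nonpositive $n$-th coordinate.

Suppose that $x_n>0$, and let $\hat x=\mathcal P_K(x)$. The point $(\hat x,\xi)$ lies in $C_0$ and is within distance $\beta$ of $z$. Hence the group returns $\mathcal P_{C_0}(z)$. By nonexpansiveness, the first component of this point is within distance $\beta$ of $\hat x\in K$.

Projecting onto the constraints with $a\le a_0$ gives
$$p=z-\sum_{a\le a_0}\theta_aw_a,\qquad\theta_a\ge0.$$
For $a>a_0$, (5) yields $\langle w_a,p\rangle=\langle w_{a_0},p\rangle\le0$. Thus $p=\mathcal P_{C_0}(z)$, and (b) holds. Finally,
$$0\ge\langle w_{a_0},p\rangle\ge x_n-2\sum_a\theta_a,$$
so the new $n$-th coordinate is $x_n-\sum_a\theta_a\le x_n/2\le\beta/2$. ♯

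**Lemma 3.3.** Let layer $j$ act on a point $(x,\xi)$ with $\xi_l=0$ for $l\in I_j$. It changes $\xi$ only on $I_j$, and it changes $x$ only on the pairs $\{l,l^+\}$, $l\in I_j$. The new values are

$$\tilde x_{l^+}=x_{l^+}-\theta_l(x_{l^+}-cx_l)_+,\qquad\tilde x_l=x_l+c\theta_l(x_{l^+}-cx_l)_+, \tag{7}$$

where $0\le\theta_l\le2/(1+c^2)$. If $\operatorname{dist}(x,K)\le\beta$, then (7) holds with all $\theta_l=1$, and $\operatorname{dist}(\tilde x,K)\le\beta$.

*Proof:* The planes $\operatorname{span}\{v_l,\varepsilon_l\}$, $l\in I_j$, are mutually orthogonal. By (P1), step $i$ has the form
$$z\mapsto z-\vartheta_i\sum_{l\in I_j}\langle w_{l,i},z\rangle_+w_{l,i},\qquad0\le\vartheta_i\le1.$$
The initial component in plane $l$ is $\rho_lv_l$, where $\rho_l=\langle v_l,x\rangle$. If $\rho_l\le0$, this component never moves. If $\rho_l>0$, its norm never increases, so its final $v_l$-coordinate lies in $[-\rho_l,\rho_l]$. This proves (7).

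Now let $\hat x\in K$ satisfy $\|x-\hat x\|\le\beta$. Since $\langle v_l,x-\hat x\rangle\ge\rho_l$, we have $\sum_l(\rho_l)_+^2\le\beta^2$. We claim that after $i$ steps, the component in each plane with $\rho_l>0$ is

$$\rho_l\cos^i\frac\pi k\,\Big(\cos\frac{i\pi}k\,v_l+\sin\frac{i\pi}k\,\varepsilon_l\Big). \tag{8}$$

This is true for $i=0$. If it holds for $i-1$, the inner product of that component with $w_{l,i}$ is $\rho_l\cos^{i-1}(\pi/k)\sin(\pi/k)$. The distance to $C_{j,i}$ is therefore at most $\beta\sin(\pi/k)$. By (P1), step $i$ is an exact projection, which gives (8).

At $i=k-1$, the $v_l$-coordinate of (8) is $-\rho_l\cos^k(\pi/k)=-c^2\rho_l$. Thus
$$\tilde x=x-(1+c^2)\sum_l(\rho_l)_+v_l,$$
which is (7) with $\theta_l=1$. Expanding the square gives
$$\|\tilde x-\hat x\|^2\le\|x-\hat x\|^2-(1-c^4)\sum_l(\rho_l)_+^2\le\beta^2.\qquad ♯$$

**Lemma 3.4.** For every $\beta>0$ and $0\le t\le n-2$, we have $T_\beta(V_t)\subset V_{t+1}$.

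*Proof:* The sets $I_j$ are disjoint, so Lemma 3.3 applies to each layer in turn. In (7), either $\tilde x_l=x_l$ or
$$\tilde x_l=(1-c^2\theta_l)x_l+c\theta_lx_{l^+}.$$
Since $c^2\theta_l\le1$, it follows that
$$x_l\le0\ \text{ and }\ x_{l^+}\le0\quad\Longrightarrow\quad\tilde x_l\le0. \tag{9}$$
Also, $\tilde x_{l^+}\le x_{l^+}$ always holds. In case (a) of Lemma 3.2, all coordinates $x_l$ with $t<l<n$ therefore remain nonpositive through group (C).

In case (b), every layer has $\theta_l=1$, so $\tilde x_{l^+}=\min\{x_{l^+},cx_l\}$. We show by induction that after layer $j$, among the indices strictly between $t$ and $n$, only $l_j$ can carry a positive value. For $j=0$ this follows from (b).

Assume the claim for $j-1$. Indices not divisible by $2^{d-j}$ differ from $l_{j-1}$ and are left unchanged. For a pair $\{l,l^+\}$ with $l\in I_j$ and $l^+>t$, there are two cases.

- If $l\le t$, then $l^+=l_j$, and there is nothing to prove.
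- If $l>t$, then $l\ne l_{j-1}$, so $x_l\le0$ and $\tilde x_{l^+}\le cx_l\le0$. By (9), $\tilde x_l>0$ requires $x_{l^+}>0$, that is, $l^+=l_{j-1}$. In that event $l=l_j$.

This completes the induction. In both cases, $x_l\le0$ for $t+1<l<n$ after group (C).

Group (C) does not change $x_n\le\beta/2$, and group (D) subtracts $\beta/2$ from it. Finally, $\mathcal P_C$ sets $\xi$ to zero, takes the positive part of $x$, and rescales it if necessary. The result lies in $V_{t+1}$. ♯

### 3.3. The complexity bound

**Lemma 3.5.** We have $H\ge0$ on $V_N$, and
$$\min H\le-\frac{R\,2^{d/2-24d^2/m}}{8eN}.$$

*Proof:* On $V_N$ we have $x_n=\xi_n=0$, so every term is nonnegative.

Let $\kappa=Rc^d2^{d/2}/(4eN)$. Define $x$ by
$$x_n=\kappa,\qquad x_{r_a}=\kappa/c_0,\qquad x_l=\frac{1+1/d}{c}\,x_{l^+}\quad(l\in I_1\cup\dots\cup I_d).$$
Then $x\in K$, and all its coordinates lie in $[\kappa,\,2e\sqrt b\,c^{-d}\kappa]$. Since $bn\le n^22^{-d}\le4N^22^{-d}$, we get $\|x\|\le R$. Thus $g$ and all distance terms vanish at $(x,0)$.

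At $x'$, each inequality defining $K'$ has slack at least $\kappa/d$, and its normal vector has length at most $\sqrt2$. Proposition 2.2 gives $\sigma_{K'}(x')\le-\kappa/(\sqrt2d)$. Therefore $f(x,0)=-\kappa$ and $H(x,0)=-\kappa/2$.

It remains to bound $c$. The function $-\ln(\cos s)/s^2$ increases on $(0,\pi/2)$, because its Taylor coefficients are nonnegative. Comparing $s=\pi/k$ with $s=\pi/3$ gives $\cos(\pi/k)\ge2^{-9/k^2}$. Hence $c^d\ge2^{-9d/(2k)}\ge2^{-24d^2/m}$. ♯

**Theorem 3.1.** Let $d\ge1$, $m\ge12d$ and $N\ge2^d$ be integers. For every sweep method with $N$ queries, there is an admissible problem in $\mathbb R^{6N}$, with $g$ an indicator function, such that

$$H(\bar x)-\min H\ \ge\ \frac{2^{d/2-24d^2/m}}{400\,d}\cdot\frac{LR}{N}. \tag{10}$$

*Proof:* Multiply all the terms of Section 3.1 by $L/(17d)$. By (6), the $h_i$ become $(L/m)$-Lipschitz. The multiplication only rescales $\beta$, so Lemma 3.4 remains valid.

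We construct orthonormal columns $u_1,\dots,u_{2n}\in\mathbb R^{6N}$ of a matrix $U$ while the method runs. On receiving $(y_t,\beta_t)$, choose a unit vector $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and to $y_1,\dots,y_t$. Put
$$\hat y_t=\sum_{s<t}\langle u_s,y_t\rangle e_s\in V_{t-1}.$$
Return the function values at $\hat y_t$, together with the point
$$y_t+U\big(T_{\beta_t}(\hat y_t)-\hat y_t\big).$$
By Lemma 3.4, this reply involves only the columns $u_1,\dots,u_t$.

After the method outputs $\bar x$, choose the remaining columns orthogonal to the earlier ones, to all the queries, and to $\bar x$. This is possible because $2n+N+1\le6N$. Then $U^*y_t=\hat y_t$ for every $t$, and $U^*\bar x\in V_N$.

By (P2), all replies are correct for the problem with terms $h_i\circ U^*$ and $g\circ U^*$. The original problem has a minimizer in the compact set $C$. Its image under $U$ is a minimizer of the new problem and has norm at most $R$, so the new problem is admissible. Lemma 3.5 and $17\cdot8e<400$ give (10). ♯

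The proof shows that (10) holds even if $g(\bar x)$ is omitted from $H(\bar x)$, so the bound does not rest on an infeasible output. Lemma 3.4 also covers randomized methods whose queries and output lie in the span of the earlier replies. For those methods no rotation is needed.

**Corollary 3.6.**

(a) If $N\ge2$ and $m\ge24\log_2^2N$, then $\mathcal E_m(N)\ge\dfrac{LR}{1200\sqrt N\log_2N}$.

(b) If $m\ge96$ and $d=\lfloor m/96\rfloor$, then $\mathcal E_m(N)\ge\dfrac{2^{d/4}}{400d}\cdot\dfrac{LR}N$ for all $N\ge2^d$.

*Proof:* For (a), take $d=\lfloor\log_2N\rfloor$ in (10). Then $2^{d/2}\ge\sqrt{N/2}$ and $24d^2/m\le1$. For (b), use $24d^2/m\le d/4$. ♯

## 4. A sweep method with a logarithmic acceleration

We now show that Corollary 3.6(a) would be false without a logarithmic factor. Let $\alpha_t=1+\frac12+\dots+\frac1t$, with $\alpha_0=0$, and let $A=\alpha_N+4$. Define a lower triangular $N\times N$ matrix by
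$$M_{tt}=At,\qquad M_{ts}=-\frac{s}{t-s}\quad(s<t).$$
Its row sums and column sums are, respectively,
$$\omega_t=t(5+\alpha_N-\alpha_t),\qquad\lambda_s=s(A-\alpha_{N-s}).$$
Put $W=\sum_t\omega_t=\sum_s\lambda_s$ and $\Sigma=N(N+1)/2$. We have $\alpha_N-\alpha_t\le\ln(N/t)$, and $5+\ln r\le5\sqrt r$ for $r\ge1$. Hence
$$0<\lambda_s\le As,\qquad0<\omega_t\le5\sqrt{Nt},\qquad W\ge5\Sigma. \tag{11}$$

**Algorithm 1** Harmonic momentum for model (2)

> **Input:** $z_1=0$; $\beta=2R/(L\sqrt{N\alpha_N})$.
>
> **for** $t=1$ **to** $N$ **do**
>
> $\qquad y_t=\dfrac1{At}\Big(\omega_tz_t+\displaystyle\sum_{s<t}\frac s{t-s}\cdot\frac{x_s+y_s}2\Big)$;
>
> $\qquad x_t=T_\beta(y_t)$;
>
> $\qquad z_{t+1}=z_t-\dfrac{\alpha_N\omega_t}{50N}(y_t-x_t)$;
>
> **end for**
>
> **Output:** $\bar x=W^{-1}\sum_s\lambda_sx_s$.

For sequences of vectors $u=(u_t)$ and $v=(v_t)$, write
$$B(u,v)=\sum_{t,s}M_{ts}\langle u_t,v_s\rangle,\qquad S(u,v)=B(u,v)-B(v,u),\qquad|u|^2=\sum_tt\|u_t\|^2.$$

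**Lemma 4.1.** We have $B(u,u)\ge0$ and $|S(u,v)|\le\pi|u|\,|v|$.

*Proof:* The inequality $2\langle u_t,u_s\rangle\le\|u_t\|^2+\|u_s\|^2$ gives
$$B(u,u)\ge\frac12\sum_t(\omega_t+\lambda_t)\|u_t\|^2\ge0.$$
Next,
$$S(u,v)=-\sum_{t\ne s}\frac{\min\{s,t\}}{t-s}\langle u_t,v_s\rangle=-\sum_{r=1}^N\ \sum_{\substack{t,s\ge r\\t\ne s}}\frac{\langle u_t,v_s\rangle}{t-s}.$$
Apply Theorem 2.3 coordinatewise to each inner sum, and then apply the Cauchy–Schwarz inequality in $r$. ♯

**Lemma 4.2.** Let $\varphi$ be proper and convex, let $u_t\in\partial\varphi(p_t)$ for all $t$, and let $x^*\in\operatorname{dom}\varphi$. Then
$$\sum_s\lambda_s\big(\varphi(p_s)-\varphi(x^*)\big)\le B(u,p-x^*).$$

*Proof:* For each $t$,
$$\sum_sM_{ts}(p_s-x^*)=\omega_t(p_t-x^*)+\sum_{s<t}|M_{ts}|(p_t-p_s).$$
By the subgradient inequality, the inner product of this vector with $u_t$ is at least $\sum_sM_{ts}(\varphi(p_s)-\varphi(x^*))$. Sum over $t$. ♯

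**Theorem 4.1.** For all $m,N\ge1$ and every admissible problem, Algorithm 1 satisfies
$$H(\bar x)-\min H\le\frac{10LR}{\sqrt{N\alpha_N}}.$$

*Proof:* Let $x^*$ be a minimizer with $\|x^*\|\le R$, and put $h_{m+1}=g$. The intermediate points of sweep $t$ are
$$p_{i,t}=y_t-\beta\sum_{j\le i}u_{j,t},\qquad u_{i,t}\in\partial h_i(p_{i,t}),\qquad p_{m+1,t}=x_t .$$
Let $G_t=\sum_{i\le m+1}u_{i,t}=(y_t-x_t)/\beta$, and set
$$\Delta=\sum_s\lambda_s\Big(\sum_{i\le m+1}h_i(p_{i,s})-H(x^*)\Big).$$
Summing Lemma 4.2 over $i$ gives
$$\Delta\le B(G,y-x^*)-\beta\sum_{j\le i}B(u_i,u_j).$$
Moreover,
$$\sum_{j\le i}B(u_i,u_j)=\frac12B(G,G)+\frac12\sum_iB(u_i,u_i)+\frac12\sum_{j<i}S(u_i,u_j).$$
By Lemma 4.1, it follows that
$$\Delta\le B\Big(G,\frac{x+y}2-x^*\Big)-\frac\beta2\sum_{j<i}S(u_i,u_j). \tag{12}$$

We bound the first term of (12). The definition of $y_t$ gives
$$\sum_sM_{ts}\frac{x_s+y_s}2=\omega_tz_t-\frac{\beta At}2G_t .$$
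Also $z_{t+1}=z_t-\gamma\omega_tG_t$, where $\gamma=\beta\alpha_N/(50N)$. Telescoping $\|z_t-x^*\|^2$ and using (11), we obtain

$$\begin{aligned}B\Big(G,\frac{x+y}2-x^*\Big)&=\sum_t\omega_t\langle G_t,z_t-x^*\rangle-\frac{\beta A}2|G|^2\\&\le\frac{R^2}{2\gamma}+\frac\gamma2\sum_t\omega_t^2\|G_t\|^2-\frac{\beta A}2|G|^2\\&\le\frac{25NR^2}{\beta\alpha_N}+\frac\beta4(\alpha_N-2A)|G|^2.\end{aligned} \tag{13}$$

We next bound the second term. For $i\le m$ we have $|u_i|\le\sqrt\Sigma\,L/m$. By Lemma 4.1, the pairs $j<i\le m$ contribute at most $\pi\Sigma L^2/2$ in absolute value.

Let $v=\sum_{j\le m}u_j$. The pairs with $i=m+1$ contribute $S(G-v,v)=S(G,v)$, and
$$|S(G,v)|\le\pi|G|\sqrt\Sigma\,L\le\frac\pi2\big(\Sigma L^2+|G|^2\big).$$
Hence
$$-\frac\beta2\sum_{j<i}S(u_i,u_j)\le\frac{\pi\beta}2\Sigma L^2+\frac{\pi\beta}4|G|^2. \tag{14}$$

Finally, $\|x_s-p_{i,s}\|\le\beta(\|G_s\|+L)$ for $i\le m$. Therefore
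$$H(x_s)-\sum_{i\le m+1}h_i(p_{i,s})\le\beta L(\|G_s\|+L)\le2\beta L^2+\frac\beta4\|G_s\|^2.$$
Convexity and (11) now give
$$W\big(H(\bar x)-H(x^*)\big)\le\Delta+2\beta L^2W+\frac{\beta A}4|G|^2. \tag{15}$$

When (12)–(15) are combined, the coefficient of $|G|^2$ is $\frac\beta4(\alpha_N+\pi-A)<0$. Using $W\ge5\Sigma\ge5N^2/2$, we conclude that
$$H(\bar x)-H(x^*)\le\frac{10R^2}{\beta N\alpha_N}+\Big(2+\frac\pi{10}\Big)\beta L^2\le\frac{10LR}{\sqrt{N\alpha_N}}.\qquad ♯$$

## 5. Conclusions

For one Lipschitz term, the step of Yu and Peng can be read either as a composition or as an average of proximity operators. For many terms the two readings have different complexities. Averaging keeps the rate $\mathcal O(LR/N)$. For composition in a fixed order with $m\ge24\log_2^2N$, the optimal deterministic error lies between the orders $LR/(\sqrt N\log N)$ and $LR/\sqrt{N\log N}$, whatever momentum and smoothing parameters are used.

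We have not closed the remaining factor $\sqrt{\log N}$, nor determined the order in $N$ for fixed $m\ge2$. The lower bound concerns the general model (2), and not any particular sparse recovery model. It does not cover random queries outside the span of the replies, or sweeps whose order changes.
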